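# A Worst-Case Law of the Logarithm and the Exact Bandwidth Threshold for Kernel Density Estimators Under Left-Truncation and Rapid Strong Mixing

Claude

*Autonomous unpublished manuscript*

*Left-truncated lifetimes are often dependent, and their density is usually estimated by smoothing the product-limit estimator. This article studies that estimator for stationary lifetimes whose strong mixing coefficients are O(a(k)), where −log a(x) is a smooth convex function of log x that grows faster than log x · log log x. The truncating variables are i.i.d., independent of the lifetimes, and their support starts strictly below that of the lifetimes. The density is uniformly continuous near the estimation interval, which may be unbounded. Nothing is assumed about joint densities. Put ω(h) = max_{x≥1} x log(a(x)/h). Bandwidths hₙ → 0 give strong uniform consistency for all such lifetimes if and only if nhₙ/ω(hₙ) → ∞. If, in addition, hₙ is polynomially small, the stochastic error is almost surely at most (σ + o(1))(2ω(hₙ)/(nhₙ))^{1/2} with an explicit σ, and one sequence of lifetimes attains this constant.*

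**Keywords** Kernel density estimator; Law of the logarithm; Product-limit estimator; Strong mixing; Strong uniform consistency; Truncated data.

**Mathematics Subject Classification** 62G07; 62G20; 60F15.

## 1. Introduction and Preliminaries

A study that enrols its subjects some time after their time origin never sees those who fail before enrolment. Its sample is left-truncated; Woodroofe (1985) gives the basic theory. When subjects arrive in succession, their lifetimes may also be dependent. This article determines how much rapidly decaying dependence can cost when the lifetime density is estimated in the supremum norm.

Let $X_1,X_2,\dots$ be nonnegative lifetimes with distribution function (d.f.) $F$ and density $f$. Let $T_1,T_2,\dots$ be truncating variables with d.f. $G$. Write $a_F$ and $a_G$ for the left endpoints of the two supports, and put $\gamma=P(T_1\le X_1)$. The pair $(X_i,T_i)$ is recorded only if $T_i\le X_i$. The data are the first $n$ recorded pairs, and $N$ is the unobserved number of pairs generated to obtain them.

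Let $R_n(x)=\#\{i\le N:T_i\le x\le X_i\}$, and let $d_n(x)$ be the number of recorded lifetimes equal to $x$. The product-limit estimator of Lynden-Bell (1971) is
$$\widehat F_n(x)=1-\prod_{u\le x}\Big(1-\frac{d_n(u)}{R_n(u)}\Big),\tag{1.1}$$
where $u$ runs over the distinct recorded lifetimes. Distribution functions are identified with their measures. For a kernel $K$, write $K_{t,h}(x)=K((t-x)/h)$ and define
$$f_{n,h}(t)=\frac1h\int K_{t,h}\,d\widehat F_n,\qquad \tilde f_h(t)=\frac1h\int K_{t,h}\,dF .\tag{1.2}$$

For complete independent data, Silverman (1978) proved strong uniform consistency when $nh_n/\log n\to\infty$. Stute (1982) found the exact rate $(\log(1/h)/(nh))^{1/2}$ and its constant. Giné and Guillou (2002) treated the supremum over the whole space, and Einmahl and Mason (2005) gave rates uniform in the bandwidth. For independent truncated data, see Zhou (1999).

For truncated strongly mixing data, uniform rates on compact sets were obtained by Sun and Zhou (2001) and Ould-Saïd and Tatachak (2009). El Alem et al. (2024) treat widely orthant dependent data. Theorems that recover the independent rate under mixing, such as those of Neumann (1998) and Hansen (2008), place conditions on the joint densities.

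Without such conditions, the standard tool under geometric mixing is the Bernstein inequality of Merlevède et al. (2009), from which Dedecker et al. (2026) derive Rosenthal and maximal inequalities. For complete data these tools give consistency when $nh_n/(\log n)^3\to\infty$, and upper bounds with unspecified constants.

Fakoor and Jomhoori (2011) also assume nothing about joint densities, and allow the slower rate $\alpha(k)=O(e^{-(\log k)^{1+\nu}})$. Their Theorem 2.2 gives strong uniform consistency on compact intervals that end before the right endpoint of $F$. It requires a twice differentiable $f$ and $\sqrt n\,h_n(\log n)^\lambda\to\infty$ for a certain $\lambda>0$. Their Remark 2.2 notes the gap between this condition and Silverman's.

The present article finds the necessary and sufficient bandwidth condition for a class of mixing rates that contains both theirs and the geometric rate. For their rate it lies strictly between their condition and Silverman's. The exact worst-case rate and constant are also found, for all polynomially small bandwidths that satisfy the condition. Polynomial mixing rates and the case $a_G=a_F$ are not treated.

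**Definition 1.1.** The strong mixing coefficients of $\{X_i\}$ are
$$\alpha(k)=\sup_{j\ge1}\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_i,i\le j),\ B\in\sigma(X_i,i\ge j+k)\}.$$

Throughout, $\varphi:[0,\infty)\to[0,\infty)$ is convex, continuously differentiable and strictly increasing, with $\varphi(0)=0$ and $\varphi(y)/(y\log y)\to\infty$ as $y\to\infty$. Put
$$a(x)=e^{-\varphi(\log x)}\quad(x\ge1),\qquad \omega(h)=\max_{x\ge1}\,x\log\frac{a(x)}h\quad(0<h<1).\tag{1.3}$$
The choice $\varphi(y)=y^{1+\nu}$ gives the rate of Fakoor and Jomhoori, and $\varphi(y)=c(e^y-1)$ gives geometric mixing.

**Assumptions.**

1. $\{X_i\}$ is strictly stationary with marginal $F$, and $\alpha(k)=O(a(k))$.
2. The $T_i$ are i.i.d. and independent of $\{X_i\}$, and $a_G<a_F$.
3. $J$ is a nondegenerate closed interval, possibly the whole line. For some $\kappa>0$, $f$ is uniformly continuous on $J'=\{x:\operatorname{dist}(x,J)\le\kappa\}$. Also $\|f\|_J>0$, where $\|\cdot\|_J$ is the supremum norm on $J$.
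4. $K$ vanishes outside $[-1,1]$, has finite total variation $V_K$, and $\int K=1$.

Since $f$ is integrable, Assumption (3) implies that $f$ is bounded on $J'$ and attains its supremum on $J$. Under (1) and (2), $n/N\to\gamma>0$ a.s. by the ergodic theorem.

Section 2 states the results. The proofs are collected in the Appendix.

## 2. Asymptotic Behaviors

The role usually played by a Gaussian approximation is taken here by a comparison of $\widehat F_n$ with $F_N$, the empirical d.f. of all $N$ lifetimes, recorded or not. This comparison needs neither mixing nor stationarity.

**Theorem 2.1.** *Let $\{X_i\}$ be any random sequence with $G(X_i)\ge g_0>0$ a.s. for all $i$. Let the $T_i$ be i.i.d. with d.f. $G$ and independent of $\{X_i\}$. There is a constant $C$, depending only on $g_0$, such that a.s., for all large $N$ and all intervals $I\subset\mathbb R$,*
$$|\widehat F_n(I)-F_N(I)|\le C\Big(\sqrt{\frac{F_N(I)\log N}{N}}+\frac{\log N}{N}\Big).\tag{2.1}$$

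*Proof.* See the Appendix.

Under Assumption (2), one may take $g_0=G(a_F)$.

The lower bounds below all concern a single sequence $\{X_i^*\}$, constructed in the Appendix. It depends only on $a$, $f$ and $J$, and satisfies Assumption (1) with $\alpha(k)\le6a(k)$. Its finite-dimensional laws are absolutely continuous, so it has no ties.

### 2.1. Strong Uniform Consistency

**Theorem 2.2.** *Suppose that Assumptions (1)–(4) hold, and let $h_n\to0$ be positive constants.*

*(a) If*
$$nh_n/\omega(h_n)\to\infty,\tag{2.2}$$
*then, for any $h_n'\to0$ with $h_n'\ge h_n$,*
$$\sup_{h_n\le h\le h_n'}\|f_{n,h}-f\|_J\to0\quad a.s.$$

*(b) If (2.2) fails and the lifetimes are $\{X_i^*\}$, then $\limsup_n\|f_{n,h_n}-f\|_J>0$ a.s.*

*Proof.* See the Appendix.

**Remark 2.1.** Put $\ell=\log(1/h)$. For small $h$, $\omega(h)=e^y\varphi'(y)$, where $y$ solves $\varphi(y)+\varphi'(y)=\ell$. When $\varphi(y)=y^{1+\nu}$, this gives $y=\ell^{1/(1+\nu)}-1+o(1)$, and so
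$$\omega(h)\sim\frac{1+\nu}{e}\,\ell^{\nu/(1+\nu)}\exp\big(\ell^{1/(1+\nu)}\big).\tag{2.3}$$
Thus the bandwidth restriction $n^{-1/2+o(1)}$ of Fakoor and Jomhoori (2011) is lowered to $n^{-1+o(1)}$, and the subpolynomial factor is identified exactly. Differentiability of $f$ is not needed, and $J$ may contain the right tail.

**Remark 2.2.** When $\alpha(k)=O(e^{-ck^\beta})$ with $c,\beta>0$, take $\varphi(y)=c(e^{\beta y}-1)$. Then
$$\omega(h)\sim\frac{\beta\ell}{1+\beta}\Big(\frac{\ell}{c(1+\beta)}\Big)^{1/\beta}.$$
For $\beta=1$ this is $\ell^2/(4c)$, and (2.2) becomes $nh_n/(\log n)^2\to\infty$. Silverman's condition is therefore insufficient even under geometric mixing.

### 2.2. The Law of the Logarithm

Define
$$\Delta_n(h)=\sqrt{\frac{nh}{2\omega(h)}}\;\|f_{n,h}-\tilde f_h\|_J,\qquad \sigma^2=\gamma\,\|f\|_J\int K^2 .$$

**Theorem 2.3.** *Suppose that Assumptions (1)–(4) hold. Let $0<\delta<1$, and let $h_n\le n^{-\delta}$ satisfy (2.2).*

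*(a) Almost surely,*
$$\limsup_{n\to\infty}\ \sup_{h_n\le h\le n^{-\delta}}\Delta_n(h)\le\sigma .$$

*(b) If the lifetimes are $\{X_i^*\}$, then almost surely*
$$\lim_{n\to\infty}\ \sup_{h_n\le h\le n^{-\delta}}|\Delta_n(h)-\sigma|=0 .$$

*Proof.* See the Appendix.

**Remark 2.3.** The form of $\omega$ has a simple explanation. The mixing bound allows a region of probability $a(x)$ to be visited in runs of $x$ nearly equal lifetimes. The variance there is multiplied by $x$, and the region holds about $a(x)/h$ disjoint windows. The maximum in (1.3) selects the worst $x$. The result concerns the worst case, and particular sequences may converge faster. The truncation law enters $\sigma$ only through $\gamma$, because the error in (2.1) is of smaller order.

**Remark 2.4.** Suppose also that $f''$ is bounded on $J'$ and $\int uK(u)\,du=0$. With $h=n^{-1/5}$, Theorem 2.3 gives
$$\|f_{n,h}-f\|_J=O\big(n^{-2/5}\omega(n^{-1/5})^{1/2}\big)=O(n^{-2/5+o(1)})\quad a.s.$$
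The best rate available from Lemma 2.1 of Fakoor and Jomhoori (2011) is $n^{-1/3}$, up to logarithms. Since Theorem 2.3 is uniform in $h$, it also covers data-driven bandwidths in the stated range.

## Appendix

Here $N$ runs through all integers, and "eventually" means "a.s. for all large $N$". The letters $C,c$ denote positive constants that do not depend on $N$, $h$ or the parameter $M$ used below.

*Proof of Theorem 2.1.* Martingale methods for (1.1) are classical (Keiding and Gill, 1990). The martingale used here is conditional on all the lifetimes.

Condition on $\{X_i\}$ and relabel the first $N$ pairs so that $X_1\le\dots\le X_N$. The $T_i$ remain i.i.d. Put
$$y_k=N-k+1,\quad e_k=1\{T_k\le X_k\},\quad r_k=\sum_{i=k}^N1\{T_i\le X_k\},\quad S_k=\prod_{i\le k}\Big(1-\frac{e_i}{r_i}\Big),$$
with $0/0=0$. Within a group of ties, $r_{i+1}=r_i-e_i$, so the factors telescope to the factor in (1.1). Hence, if $I$ contains exactly $X_{k+1},\dots,X_l$, then $\widehat F_n(I)=S_k-S_l$ and $F_N(I)=(l-k)/N$.

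Let $k_0=N-\lceil24g_0^{-1}\log N\rceil$. By Chernoff's bound, $r_k\ge g_0y_k/2$ for all $k\le k_0$, except with probability at most $N^{-2}$.

Given $T_1,\dots,T_{k-1}$ and the unordered sample $\{T_1,\dots,T_N\}$, the number $r_k$ is known, and $e_k=1$ with probability $r_k/y_k$. Therefore
$$\xi_k=(e_k/r_k-1/y_k)\,1\{r_k\ge g_0y_k/2\}$$
are martingale differences with $|\xi_k|\le2/(g_0y_k)$. For $0\le k<l\le k_0$,
$$\sum_{k<i\le l}y_i^{-2}\le v_{kl}:=\frac{l-k}{(N-k)(N-l)}\le\frac1{\log N}.$$
By Azuma's inequality, $|\sum_{k<i\le l}\xi_i|\le C\sqrt{v_{kl}\log N}$ for all these pairs, except with probability at most $2N^{-2}$.

Work outside the two exceptional events, and let
$$w_k=\frac{NS_k}{N-k}=\prod_{i\le k}\frac{1-e_i/r_i}{1-1/y_i}.$$
Since $|\log(1-u)+u|\le u^2$ on $[0,1/2]$, we get $|\log(w_l/w_k)|\le C\sqrt{v_{kl}\log N}\le C$. As $w_0=1$, it follows that
$$|w_l-w_k|\le C\sqrt{v_{kl}\log N},\qquad |w_k-1|\le C\sqrt{\log N/(N-k)}.$$
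Consequently
$$|N(S_k-S_l)-(l-k)|=|(l-k)(w_k-1)+(N-l)(w_k-w_l)|\le C\sqrt{(l-k)\log N}.$$
The indices beyond $k_0$ contribute at most $NS_{k_0}+N-k_0\le C\log N$. The probability bounds do not depend on the lifetimes, so the Borel–Cantelli lemma completes the proof. ∎

The function $\omega$ is continuous and decreasing, with $\omega(1-)=0$. Let $h_N^*$ be the unique root of $Nh=\omega(h)$.

**Lemma A.1.** *Let $h\to0$ and $\ell=\log(1/h)$.*

*(a) The maximum in (1.3) is attained at a unique $L=L(h)$, and $L\to\infty$. With $r=r(h)=\log(a(L)/h)$, we have $\omega(h)=Lr$ and*
$$a(x)\le h\,(eL/x)^r\qquad(x\ge1).\tag{A.1}$$

*(b) We have $r/\log\ell\to\infty$, $\omega(h)/\ell\to\infty$ and $\log\omega(h)=o(\ell)$. Also $\omega(uh)/\omega(h)\to1$ for every $u>0$.*

*(c) We have $h_N^*=N^{-1+o(1)}$, and $h_N^*\le h_n^*\le(N/n)h_N^*$ for $n\le N$. If $M\ge1$ and $h\ge Mh_N^*$, then $Nh\ge M\omega(h)$. Condition (2.2) is equivalent to $h_n/h_n^*\to\infty$.*

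*Proof.* The derivative of $e^y(\ell-\varphi(y))$ has the sign of $\ell-\varphi(y)-\varphi'(y)$. So the maximizer $y=\log L$ is unique, tends to infinity, and satisfies $r=\ell-\varphi(y)=\varphi'(y)$. The tangent to $\varphi$ at $y$ gives $a(x)\le a(L)(L/x)^r$, which is (A.1).

Convexity gives $\varphi(y)\le yr$. Hence $r/\log y\to\infty$ and $\ell\le(1+y)r$, so $r/\log\ell\to\infty$. From $\varphi(y)\le\ell$ we get $y=o(\ell)$, and so $\log\omega(h)=y+\log r=o(\ell)$. Fixing $x$ in (1.3) shows that $\liminf\omega(h)/\ell\ge x$ for every $x$. For $u>1$, we have $\omega(h)\ge\omega(uh)\ge L(r-\log u)$. This proves (b).

For (c), note that $h_N^*$ decreases to $0$, while $Nh_N^*=\omega(h_N^*)=(h_N^*)^{-o(1)}$ increases. This and the monotonicity of $\omega$ give everything except that (2.2) implies $h_n/h_n^*\to\infty$. For that, observe that $h\le Mh_n^*$ implies $nh/\omega(h)\le M\omega(h_n^*)/\omega(Mh_n^*)\to M$. ∎

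Fix $\delta\in(0,1)$ and put
$$Z_N(g)=\sum_{i\le N}\{g(X_i)-Eg(X_1)\},\qquad \psi_N(h)=\sqrt{2Nh\,\omega(h)},\qquad \mathcal H_N(M)=[Mh_N^*,N^{-\delta}].$$
Write $Z_N(I)=Z_N(1_I)$ and $\sigma_0^2=\|f\|_J\int K^2$. By Lemma A.1, uniformly on $\mathcal H_N(1)$,
$$r(h)/\log\log N\to\infty,\qquad \omega(h)/\log N\to\infty.\tag{A.2}$$

The following covariance inequality is due to Dehling and Philipp (1982). Let $U,V$ be random vectors with Euclidean norms at most $u,v$, and let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$. Then, with an absolute constant $C$,
$$\Big|\sum_j\operatorname{Cov}(U_j,V_j)\Big|\le C\alpha uv.\tag{A.3}$$

Summing covariances over all windows at once is the device behind the integrated variance bounds in Rio (2017, Chap. 1). The next lemma combines it with a stopped Lindeberg-type replacement argument. The mixing error is then not multiplied by the number of windows.

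Fix $s>0$ and $D\ge1$. Call a countable family $(g_j)$ of Borel functions *$h$-admissible* if there are disjoint Borel sets $I_j$ with
$$|g_j|\le D1_{I_j},\qquad F(I_j)\le Dh,\qquad \int g_j^2\,dF\le s^2h.$$

**Lemma A.2.** *Under Assumption (1), for each $\varepsilon\in(0,1)$ there are $M\ge1$ and $h_0,c>0$ with the following property. If $h\le h_0$, $Nh\ge M\omega(h)$ and $(g_j)$ is $h$-admissible, then*
$$P\Big(\max_{k\le N}\sup_j|Z_k(g_j)|>(1+\varepsilon)s\,\psi_N(h)\Big)\le e^{-c\,r(h)}.$$

*Proof.* We may assume that the family is finite. Dividing $g_j$ and $s$ by $D$, we may also assume that $|g_j|\le1$. Constants may depend on $\varepsilon$, $s$, $D$ and the mixing bound. Set
$$\rho=\sqrt{Nh/\omega(h)},\qquad z_0=s\psi_N(h)=\sqrt2\,s\rho Lr,\qquad z=(1+\varepsilon)^3z_0,$$
$$d=\lceil1/\varepsilon\rceil+1,\quad q=\lceil L\sqrt\rho\,\rceil,\quad b=(d-1)q,\quad B=\lfloor N/b\rfloor,\quad p=2\lceil r\rceil+4.$$
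For $M$ large and $h_0$ small,
$$b\ge eL,\qquad Bh\le\rho^2r,\qquad p\le2(1+\varepsilon)r,\qquad pb/z\le C\rho^{-1/2}\le1.\tag{A.4}$$
Let $Y_j=Z_b(g_j)$ and $Y=(Y_j)$.

*Step 1: variances.* Put $c_j(k)=|\operatorname{Cov}(g_j(X_1),g_j(X_{1+k}))|$. The supports are disjoint, so (A.3), with suitable signs attached to the coordinates, gives $\sum_jc_j(k)\le Ca(k)$. Splitting $\{1,\dots,b\}$ into residue classes modulo an integer $l\ge1$ and using the Cauchy–Schwarz inequality gives
$$\operatorname{Var}Y_j\le lb\Big(s^2h+2\sum_{u\ge1}c_j(ul)\Big).$$
Let $v_j=\operatorname{Var}Y_j/((1+\varepsilon)s^2hb)$. If $v_j>l$, then $2\sum_uc_j(ul)>\varepsilon s^2h$. By (A.1),
$$\#\{j:v_j>l\}\le Ch^{-1}\sum_{u\ge1}a(ul)\le C(eL/l)^r.\tag{A.5}$$
Taking $l=\lceil3L\rceil$ shows that $\max_jv_j\le4L$ for small $h$.

Since $\sum_ka(k)<\infty$, we also have $\sum_j\operatorname{Var}Y_j\le Cb$, that is, $\sum_jv_j\le C/h$. By (A.1) at $x=d$,
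$$\sum_{v_j\le d}v_j^{p/2}\le Cd^{\,r}/h\le C(eL)^r.$$
For every $x>0$, (A.5) with $l=\lfloor\max(x,d)\rfloor$ gives
$$\#\{j:v_j>\max(x,d)\}\le C\big((1+\varepsilon)eL/x\big)^r.$$
Integrate this against $\frac p2x^{p/2-1}dx$ over $(0,4L)$, noting that $2\le p/2-r\le3$. Together with the previous bound, this yields
$$\sum_jv_j^{p/2}\le Cp\,\big((1+\varepsilon)eL\big)^{p/2}.\tag{A.6}$$

*Step 2: high moments of a block.* Let $m>p/2$ be an integer, so that $m-2\ge r$. Let $n_j=\#\{i\le b:X_i\in I_j\}$ and $k(i,i')=\max(1,|i-i'|)$. Over all ordered pairs from a set of $n_j$ integers, the mean of $k(i,i')$ is at least $n_j/3$. By Jensen's inequality,
$$n_j^m\le3^m\sum_{i,i'\le b}k(i,i')^{m-2}\,1\{X_i,X_{i'}\in I_j\}.$$
With $k=k(i,i')$, we have $\sum_jP(X_i,X_{i'}\in I_j)\le Dh+Ca(k)$. This follows from (A.3) when $i\ne i'$, and from $a(1)=1$ when $i=i'$. By (A.1) and $b\ge eL$,
$$k^{m-2}(Dh+Ca(k))\le Chb^{m-2}\qquad(1\le k\le b).$$
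Since $E|Y_j|^m\le2^mEn_j^m$, we obtain, with $C$ independent of $m$,
$$\sum_jE|Y_j|^m\le Ch(6b)^m.\tag{A.7}$$

*Step 3: independent blocks.* Let $S_{k,j}$ denote a sum of $k$ independent copies of $Y_j$. Put $\sigma_j^2=B\operatorname{Var}Y_j$ and $\tau_j^p=BE|Y_j|^p$; indices with $\sigma_j=0$ may be ignored. Choose $\theta\in(0,1)$ with $\exp(e^\theta-1)\le1+\varepsilon$, and let $\lambda=\min(\sqrt p/\sigma_j,\ \theta/\tau_j)$.

Hölder's inequality gives $B\lambda^mE|Y_j|^m\le p\,\theta^{m-2}$ for $2\le m\le p$. By the multinomial expansion and $EY_j=0$,
$$\frac{\lambda^pES_{B,j}^p}{p!}\le\Big(1+\sum_{m=2}^p\frac{\lambda^mE|Y_j|^m}{m!}\Big)^B\le\exp(pe^\theta/2).$$
As $p!\le p(p/e)^p$ for $p\ge8$, it follows that
$$ES_{B,j}^p\le p\Big\{\big((1+\varepsilon)p\sigma_j^2/e\big)^{p/2}+(p\tau_j/\theta)^p\Big\}.$$
Now $\sigma_j^2\le(1+\varepsilon)s^2Nhv_j$ and $ps^2NhL\le(1+\varepsilon)z_0^2$. Summing over $j$ and using (A.4), (A.6) and (A.7) gives
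$$z^{-p}\sum_jES_{B,j}^p\le Cp^2(1+\varepsilon)^{-p}+Cp\rho^2r\,(C\rho^{-1/2})^p.\tag{A.8}$$

*Step 4: dependent blocks.* Take $B$ successive blocks of $b$ indices, separated by gaps of $q$ indices. Let $Y^{(1)},\dots,Y^{(B)}$ be the vectors of centered block sums. Each has the law of $Y$. Put $U_k=Y^{(1)}+\dots+Y^{(k)}$ and
$$H_k(x)=\sum_jE(x_j+S_{B-k,j})^p\qquad(0\le k\le B).$$
Then $H_k(x)=EH_{k+1}(x+Y)$, and Jensen's inequality gives $H_k(x)\ge H_{k+1}(x)\ge\sum_jx_j^p$. Let $\zeta$ be the first $k$ with $H_k(U_k)\ge z^p$, or $\infty$ if there is none. Then
$$z^pP\big(\max_{k,j}|U_{k,j}|\ge z\big)\le EH_{\zeta\wedge B}(U_{\zeta\wedge B})=H_0(0)+\sum_{k<B}E\big[1\{\zeta>k\}\big(H_{k+1}(U_{k+1})-H_k(U_k)\big)\big].$$
By the binomial theorem, the $k$th summand equals
$$\sum_{m=1}^p\binom pm\sum_j\operatorname{Cov}\big(A_{j,m},(Y_j^{(k+1)})^m\big),\qquad A_{j,m}=1\{\zeta>k\}\,E(x+S_{B-k-1,j})^{p-m}\Big|_{x=U_{k,j}}.$$
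On $\{\zeta>k\}$, write $H_{k+1}(U_k)=\sum_jw_j^p$ term by term, with $w_j\ge0$. Then $\sum_jw_j^p\le z^p$ and $|A_{j,m}|\le w_j^{p-m}$.

If $m\le p/2$, then $2(p-m)\ge p$, so $(A_{j,m})_j$ has Euclidean norm at most $z^{p-m}$. Since $\sum_j|Y_j|\le2b$, the vector $(Y_j^m)_j$ has norm at most $(2b)^m$. By (A.3), the sum over $j$ is at most $Ca(q)z^{p-m}(2b)^m$.

If $m>p/2$, the sum over $j$ is at most $2z^{p-m}\sum_jE|Y_j|^m$, and (A.7) applies.

After division by $z^p$, the sum over $k$ is therefore at most
$$CBa(q)(1+2b/z)^p+CBh\,2^p(6b/z)^{p/2}\le C\rho^2r\,(C\rho^{-1/2})^r.$$
Here we used (A.4) and the bound $a(q)\le h(e/\sqrt\rho)^r$ from (A.1). The term $z^{-p}H_0(0)$ is bounded in (A.8). Since $\rho^2\rho^{-r/2}\le\rho^{-r/4}$ for $r\ge8$, we conclude that, for $M$ large and $h_0$ small,
$$P\big(\max_{k,j}|U_{k,j}|\ge z\big)\le Cp^2(1+\varepsilon)^{-p}+e^{-r}.\tag{A.9}$$

*Step 5: removing the gaps.* Apply (A.9) to the $d$ block systems that start at $uq+1$, for $u=0,\dots,d-1$. When these systems are continued periodically, every index beyond $dq$ is covered by exactly $d-1$ of them. So, for $k\le N$, $(d-1)Z_k(g_j)$ differs by at most $4d^2q$ from the sum over all blocks, of all systems, contained in $[1,k]$. Outside the $d$ exceptional events,
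$$|Z_k(g_j)|\le\frac d{d-1}z+8dq\le\big((1+\varepsilon)^4+\varepsilon\big)z_0.$$
These events have total probability at most $e^{-cr}$ for small $h$. Replacing $\varepsilon$ by $\varepsilon/16$ completes the proof. ∎

For $\eta\in(0,1]$, let $\Gamma_\eta=\{(1+\eta)^{-u}:u\in\mathbb N\}$. Define
$$O_N(h)=\sup\{|Z_N(I)|:I\subset J'\text{ an interval},\ |I|\le h\}.$$

**Lemma A.3.** *Suppose that Assumptions (1) and (3) hold.*

*(a) Let an $h$-admissible family be given for each small $h\in\Gamma_\eta$, and let $\varepsilon,M$ be as in Lemma A.2. Eventually,*
$$\sup_j|Z_N(g_j)|\le(1+\varepsilon)^2s\,\psi_N(h)\quad\text{for all }h\in\Gamma_\eta\cap\mathcal H_N(M).$$

*(b) There are $M_1$ and $C$ such that, for each $M\ge M_1$, eventually*
$$O_N(2h)\le C\psi_N(h)\quad\text{for all }h\in\mathcal H_N(M_1),\tag{A.10}$$
$$O_N(2h)\le CNh/\sqrt M\quad\text{for all }h\ge Mh_N^*.\tag{A.11}$$

*Proof.* (a) Let $N_k=\lceil(1+\varepsilon)^k\rceil$. Apply Lemma A.2 at $N_k$ to the $O(k)$ points of $\Gamma_\eta\cap[Mh_{N_k}^*,N_{k-1}^{-\delta}]$. By Lemma A.1(b), each exceptional probability is at most $k^{-3}$ for large $k$. The claim follows from the Borel–Cantelli lemma, since $\psi_{N_k}\le(1+\varepsilon)\psi_N$ for $N_{k-1}<N\le N_k$ and $k$ large.

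(b) Apply (a), with $\eta=1$ and $\varepsilon=1/2$, to the indicators of the half-open dyadic intervals of length $h$ intersected with $J'$. Call the resulting constant $M_0$ and put $M_1=2M_0$. Let $h^\circ$ be the smallest dyadic length that is at least $M_0h_N^*$.

An interval in $J'$ of length at most $2h$ is a disjoint union of at most four dyadic intervals of each length in $[h^\circ,h]$ and at most two remainders. Each remainder lies in a dyadic interval $Q$ of length $h^\circ$. It contributes at most
$$|Z_N(Q\cap J')|+NF(Q\cap J')\le C\psi_N(h^\circ),$$
because $Nh^\circ/\omega(h^\circ)$ is bounded. For small $u$, Lemma A.1(b) gives $\psi_N(u/2)\le\frac34\psi_N(u)$. Summing the geometric series proves (A.10).

For (A.11), cut the interval into at most $2h/(Mh_N^*)$ parts of length at most $2Mh_N^*$. Then apply (A.10) and $\psi_N(Mh_N^*)\le\sqrt{2M}\,Nh_N^*$. ∎

Three consequences for kernels are needed. Write $K=K_1-K_2$, where $K_1$ and $K_2$ are nondecreasing, vanish to the left of $-1$, and equal $V_K/2$ to the right of $1$. Then
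$$K=\int_0^{V_K/2}\big(1\{K_1>y\}-1\{K_2>y\}\big)\,dy,$$
and each integrand is, up to sign, the indicator of a subinterval of $[-1,1]$. Hence, for every finite signed measure $\mu$,
$$\Big|\int K_{t,h}\,d\mu\Big|\le V_K\sup\{|\mu(I)|:I\subset[t-h,t+h]\text{ an interval}\}.\tag{A.12}$$
Likewise, when both windows lie in $J'$,
$$|Z_N(K_{t,h})-Z_N(K_{t',h'})|\le V_K\,O_N(|t-t'|+|h-h'|).\tag{A.13}$$

Finally, let $t\in J$ and $M_1h_N^*\le h\le\kappa$. Eventually $F_N([t-h,t+h])\le Ch$ by (A.11), and $Nh/\log N\to\infty$ uniformly by (A.2). Theorem 2.1 and (A.12) then give, eventually,
$$\sup_{t\in J}\big|Nh\{f_{n,h}(t)-\tilde f_h(t)\}-Z_N(K_{t,h})\big|\le C\sqrt{Nh\log N}.\tag{A.14}$$
The right side is $o(Nh)$ uniformly in this range of $h$. It is $o(\psi_N(h))$ uniformly on $\mathcal H_N(M_1)$.

**Construction of $\{X_i^*\}$.** Sequences that linger in a small set are a classical source of extremal mixing examples; see Doukhan et al. (1994). The version below uses runs of fixed lengths.

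For $m\ge m_0$, put $\mu_m=2^{-m}$ and $L_m=\lfloor a^{-1}(\mu_m)\rfloor$. Independently for each $i\in\mathbb Z$ and $m\ge m_0$, start a *run of level $m$* at time $i$ with probability $\mu_m/L_m$. This run covers the times $i,\dots,i+L_m-1$.

Each time is a.s. covered by finitely many runs. Assign it to the covering run of highest level, choosing the latest start if there are several. Call it *free* if no run covers it. The probability of being assigned to level $m$ is
$$\pi_m=\{1-(1-\mu_m/L_m)^{L_m}\}\prod_{m'>m}(1-\mu_{m'}/L_{m'})^{L_{m'}}\sim\mu_m .$$

Let $t_0$ maximize $f$ on $J$. For $m_0\ge2$ large enough, there are adjacent disjoint intervals $J_m\subset J$, on one side of $t_0$ and shrinking to it, with $F(J_m)=\pi_m$ and $f\ge f(t_0)/2$ on $J_m$. Then $|J_m|\sim\pi_m/f(t_0)$.

For small $h$, define $m(h)$ by $\mu_{m(h)}\le a(L(h))<2\mu_{m(h)}$. Since $m(h)\to\infty$ as $h\to0$, each set $\{h:m(h)=m\}$ is bounded away from $0$. We can therefore partition $J_m$ into finitely many intervals, called *pieces*, whose lengths are positive and at most $h/m$ whenever $m(h)=m$.

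Each run of level $m$ independently selects a piece $E\subset J_m$ with probability $F(E)/\pi_m$. Given all these choices, draw the $X_i^*$ independently as follows.

- If $i$ is assigned to a run with piece $E$, use $F$ conditioned on $E$.
- If $i$ is free, use $F$ conditioned on the complement of $\bigcup_mJ_m$.

The sequence is stationary, has marginal $F$, and has absolutely continuous finite-dimensional laws.

The probability that some run covers both $0$ and $k$ is at most $\sum_{m:L_m>k}\mu_m\le2a(k)$. Given that no run does, $(X_i^*)_{i\le0}$ and $(X_i^*)_{i\ge k}$ are functions of disjoint families of independent variables. Hence $\alpha(k)\le6a(k)$.

The next proof uses Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\varepsilon>0$ there are $x_0,c_0>0$ with the following property. If $S$ is a finite sum of independent centered variables bounded by $b$, with $\operatorname{Var}S=V$, then
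$$P(S>x\sqrt V)\ge e^{-(1+\varepsilon)x^2/2}\quad\text{whenever }x\ge x_0\text{ and }xb\le c_0\sqrt V.\tag{A.15}$$

**Lemma A.4.** *Let the lifetimes be $\{X_i^*\}$, and suppose that Assumptions (3) and (4) hold. For $\varepsilon\in(0,1/10)$ and $\eta\in(0,1]$ there is $M$ such that, eventually, every $h\in\Gamma_\eta\cap\mathcal H_N(M)$ admits a point $t$ with $[t-h,t+h]\subset J$ and*
$$|Z_N(K_{t,h})|\ge(1-10\varepsilon)\,\sigma_0\,\psi_N(h).$$

*Proof.* All asymptotic relations below are uniform in $h\in\mathcal H_N(M)$. Let $m=m(h)$. Then $\pi_m$ is of exact order $a(L)=he^r$. By (A.1), $L\le a^{-1}(\mu_m)\le2^{1/r}L$, so $L_m\sim L$.

Let $J_m^\varepsilon$ be the left part of $J_m$ of length $\varepsilon|J_m|$. Then $F(J_m^\varepsilon)\le2\varepsilon\pi_m$. It contains $Q\ge ce^r$ disjoint intervals of length $4h$, with centers $t_1,\dots,t_Q$. Let $E_j$ be the union of the pieces that meet $[t_j-h,t_j+h]$. The $E_j$ are disjoint subsets of $J_m^\varepsilon$.

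Consider the runs of level $m$ that meet $[1,N]$. Let $Q_0$ be their number, and let $D_k\le L_m$ be the number of times in $[1,N]$ assigned to the $k$th of them. Let $\mathcal G_0$ be generated by the starting times and levels of all runs. Let $\mathcal G_j$ record in addition which of the $Q_0$ runs select a piece in $E_1\cup\dots\cup E_j$, together with their pieces and lifetimes. Then $Z_N(K_{t_j,h})$ is $\mathcal G_j$-measurable.

Call a run *remaining* at stage $j$ if its piece is not in $E_1\cup\dots\cup E_{j-1}$. Let $A_j\in\mathcal G_{j-1}$ be the event that
$$Q_0\le(1+\varepsilon)N\pi_m/L_m\quad\text{and}\quad\sum_{k\text{ remaining}}D_k\ge(1-3\varepsilon)N\pi_m.$$

Given $\mathcal G_{j-1}$, the remaining runs select their pieces independently from a set of $F$-measure $\pi'\in[\pi_m/2,\pi_m]$. Thus $Z_N(K_{t_j,h})$ is a constant plus a sum of independent centered variables, one for each remaining run, each bounded by $2\|K\|_\infty L_m$. Let $V_j$ be its conditional variance.

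To bound $V_j$ from below, let $\bar K$ be obtained by averaging $K_{t_j,h}$ with respect to $F$ on each piece. Then
$$\int(K_{t_j,h}-\bar K)^2\,dF\le f(t_0)V_K^2h/m=o(h),$$
so $\int\bar K^2\,dF\sim\sigma_0^2h$. Also $|\int\bar K\,dF|\le Ch$ and $h/\pi_m\to0$. By conditioning on its piece, the $k$th remaining run contributes variance at least
$$D_k^2\Big\{\frac1{\pi'}\int\bar K^2dF-\Big(\frac1{\pi'}\int\bar K\,dF\Big)^2\Big\}\ge(1-\varepsilon)D_k^2\,\frac{\sigma_0^2h}{\pi_m}.$$
The inequality $\sum D_k^2\ge(\sum D_k)^2/Q_0$, with sums over the remaining runs, now gives
$$V_j\ge(1-9\varepsilon)\sigma_0^2NhL\quad\text{on }A_j.$$

Take $x=(1-\varepsilon)\sqrt{2r}$. On $A_j$,
$$xL_m/\sqrt{V_j}\le C\sqrt{\omega(h)/(Nh)}\le C/\sqrt M,\qquad x\sqrt{V_j}\ge z_*:=(1-10\varepsilon)\sigma_0\psi_N(h).$$
For large $M$, (A.15) applies to the centered sum and to its negative. Choosing the sign of the conditional mean of $Z_N(K_{t_j,h})$, we obtain
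$$P\big(|Z_N(K_{t_j,h})|\ge z_*\mid\mathcal G_{j-1}\big)\ge e^{-(1-\varepsilon)r}\quad\text{on }A_j.$$
Successive conditioning gives
$$P\Big(\bigcap_{j\le Q}\big(A_j\cap\{|Z_N(K_{t_j,h})|<z_*\}\big)\Big)\le\big(1-e^{-(1-\varepsilon)r}\big)^Q\le\exp(-ce^{\varepsilon r}).$$
By (A.2), this is at most $N^{-3}$ for large $N$. There are $O(\log N)$ values of $h$, so eventually none of these events occurs.

It remains to show that eventually all the $A_j$ hold. The variable $Q_0$ is binomial with mean $(N+L_m-1)\mu_m/L_m\sim N\pi_m/L_m\ge ce^r$. Chernoff's bound and the Borel–Cantelli lemma give the first condition in $A_j$. For the second, (A.11) gives
$$\sum_{k\text{ remaining}}D_k\ge NF_N(J_m\setminus J_m^\varepsilon)\ge(1-2\varepsilon)N\pi_m-CN|J_m|/\sqrt M,$$
which is at least $(1-3\varepsilon)N\pi_m$ for large $M$. ∎

*Proof of Theorem 2.3.* Put $W_N(h)=\sup_{t\in J}|Z_N(K_{t,h})|$, and use the preceding lemmas with $\delta/2$ in place of $\delta$. By Lemma A.1(c) and $n/N\to\gamma$, for every $M$ the interval $[h_n,n^{-\delta}]$ is eventually contained in $\mathcal H_N(M)$. By (A.14), uniformly on this interval,
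$$\Delta_n(h)=\sqrt{n/N}\;W_N(h)/\psi_N(h)+o(1)\quad a.s.\tag{A.16}$$

Fix $\varepsilon\in(0,1/10)$, and let $\eta$ be the reciprocal of a positive integer. Given $h$, choose $h'\in\Gamma_\eta$ with $h'\le h<(1+\eta)h'$. By Lemma A.1(b),
$$(1+\eta)^{-1/2}\le\psi_N(h')/\psi_N(h)\le1+o(1).$$
By (A.13) and (A.10), eventually, for all $h$ in the interval, all $t\in J$ and $|t-t'|\le\eta h'$,
$$|Z_N(K_{t,h})-Z_N(K_{t',h'})|\le C\psi_N(\eta h)\le C\sqrt\eta\,\psi_N(h),\tag{A.17}$$
where $C$ does not depend on $\eta$.

(a) Consider the points $t'\in\eta h'\mathbb Z$ within distance $\eta h'$ of $J$. They fall into $3/\eta$ classes, in each of which the windows $[t'-h',t'+h']$ are disjoint. For small $h'$, the uniform continuity of $f$ shows that the functions $K_{t',h'}$ of one class form an $h'$-admissible family, with $s=(1+\varepsilon)\sigma_0$ and a fixed $D$. Lemma A.3(a) and (A.17) give
$$\limsup_n\sup_h\frac{W_N(h)}{\psi_N(h)}\le(1+\varepsilon)^3\sigma_0+C\sqrt\eta\quad a.s.$$

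(b) Lemma A.4 and (A.17) with $t'=t$ give
$$\liminf_n\inf_h\frac{W_N(h)}{\psi_N(h)}\ge\frac{(1-10\varepsilon)\sigma_0}{\sqrt{1+\eta}}-C\sqrt\eta\quad a.s.$$

Let $\varepsilon$ and $\eta$ tend to $0$ along a sequence. Both assertions follow from (A.16) and $\sigma=\sqrt\gamma\,\sigma_0$. ∎

*Proof of Theorem 2.2.* By uniform continuity, $\|\tilde f_h-f\|_J\to0$ as $h\to0$. So it suffices to consider $f_{n,h}-\tilde f_h$.

(a) For every $M\ge M_1$, Lemma A.1(c) shows that eventually $h_n\ge Mh_N^*$. By (A.11), (A.12) and (A.14),
$$\limsup_n\sup_{h_n\le h\le h_n'}\|f_{n,h}-\tilde f_h\|_J\le C/\sqrt M\quad a.s.$$
Let $M\to\infty$.

(b) By Lemma A.1(c) and $n/N\to\gamma$, there are a constant $M_2$ and a subsequence of values of $n$ along which, eventually, $h:=h_n\le M_2h_N^*$. We compare with a larger bandwidth. Fix a large $M\ge M_2$, and let $H$ be the smallest dyadic length that is at least $Mh_N^*$. Then $NH/\omega(H)\le3M$ for large $N$.

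Put $\Lambda(u)=(1-|u|)_+$ and $\mu=\widehat F_n-F$. Apply Lemma A.4 and (A.14) to the kernel $\Lambda$. Eventually there is a point $t$ with $[t-H,t+H]\subset J$ and
$$\Big|\int\Lambda_{t,H}\,d\mu\Big|\ge c\,\psi_N(H)/N\ge cH/\sqrt M.$$
By Fubini's theorem,
$$\int\Lambda_{t,H}(y)\{f_{n,h}(y)-\tilde f_h(y)\}\,dy=\int\Big(\int K(u)\Lambda_{t,H}(x+hu)\,du\Big)d\mu(x).$$
The inner integral differs from $\Lambda_{t,H}(x)$ by at most $(h/H)\int|K|$, and the difference vanishes for $|x-t|>2H$. By (2.1) and (A.11), the measure $\widehat F_n+F$ gives mass at most $CH$ to $[t-2H,t+2H]$.

Since $\Lambda_{t,H}$ is nonnegative, supported in $J$ and has integral $H$, it follows that, eventually along the subsequence,
$$\|f_{n,h_n}-\tilde f_{h_n}\|_J\ge\frac c{\sqrt M}-\frac{CM_2}M.$$
The right side is positive when $M$ is large enough. ∎
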